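# A Sharp Graph Threshold for the Accuracy of σ-Modified Adaptive Consensus Protocols on Leader-Follower Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the fully distributed adaptive consensus protocol of Li and Duan can be made accurate by reducing its leakage rates. For directed leader-follower graphs, the answer is determined by the smallest eigenvalue $\lambda$ of the grounded Laplacian. If $\lambda\ge1/2$, then for all stabilizable agents the ultimate error is bounded by a multiple of the disturbance bound, whatever the leakage. If $\lambda<1/2$, then for any $H>0$ and $R\ge1$ there are unstable second-order single-input agents with the following property. For every choice of positive leakage rates within a factor $R$ of one another, the consensus error satisfies $\limsup_{t\to\infty}\|\xi(t)\|\ge H$ from almost every initial condition, although no disturbance is present. The same dichotomy holds for the later protocol of Lv, Li, Duan and Feng, and on leaderless connected undirected graphs whose second Laplacian eigenvalue is simple. Consequently, the residual sets stated for these protocols are not attractive in general, and enlarging their constants cannot repair them.

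## 1. Introduction

Consensus is a basic task in the cooperative control of multi-agent systems. For agents with general linear dynamics, a static protocol solves it once the coupling gain exceeds a level determined by the Laplacian spectrum [1], [2]. An individual agent does not know this spectrum. Adaptive coupling gains remove the need for it, both on undirected graphs [3] and on directed leader-follower graphs [4].

The gains in [3], [4] never decrease, so persistent disturbances can drive them to infinity. Li and Duan [5] therefore added a leakage term, following the σ-modification of [6]. They proved ultimate boundedness and stated explicit residual sets for the consensus error. Without disturbances, the radius of these sets is of order $\sqrt\varphi$, where $\varphi$ is the leakage rate. Lv, Li, Duan and Feng [7] treated unmatched disturbances with a different gain function and quadratic leakage, and stated a residual set of the same kind. The argument behind these sets also appears in [8]. All three papers recommend small leakage as the way to obtain a small error. A separate line of work prescribes the accuracy through a dead zone instead of leakage; see [9] and its references.

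Bursting is a classical concern in adaptive control [10], and Hsu and Costa [11] showed that σ-modification can itself cause it. Bifurcations and complicated dynamics of modified adaptive loops are studied in [12], [13]. Tsakalis [14] derived worst-case lower bounds from suitably chosen perturbations. Oscillation alone does not contradict the residual sets above, since its amplitude might shrink with $\varphi$. To the best of our knowledge, no earlier result gives a lower bound on the burst amplitude that is uniform in the constant leakage rate, needs no perturbation, and holds from almost every initial condition.

In this paper we prove such a bound for leakage rates of comparable size, and we determine exactly the leader-follower graphs on which it can occur. They are the graphs whose grounded Laplacian has an eigenvalue below $1/2$. On each of them we construct second-order agents with an arbitrarily high accuracy floor. On every other leader-follower graph, the leakage term can be deleted from the error bound. The lower bound rests on a general criterion for σ-modified systems. It shows that a suitable volume grows exponentially along solutions that stay small, so that such solutions form a null set.

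Section 2 collects the tools we use. Section 3 treats directed leader-follower graphs, and Section 4 treats undirected graphs without a leader. Section 5 gives an explicit three-agent example, and Section 6 concludes.

## 2. Mathematical Preliminaries

We write $\mathbf 1$ for the vector of ones, $\otimes$ for the Kronecker product and $\|\cdot\|$ for the Euclidean norm. For $c\in\mathbf R^N$, let $\widehat C=\mathrm{diag}(c)$ and $\partial_i=\partial/\partial c_i$. Inequalities between vectors are entrywise. "Null" and "almost every" refer to Lebesgue measure.

For a directed graph, $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The Laplacian $\mathcal L$ has off-diagonal entries $-a_{ij}$ and zero row sums. A nonsingular $M$-matrix has nonpositive off-diagonal entries and eigenvalues with positive real parts.

**Lemma 1 ([15]).** Let $M$ be a nonsingular $M$-matrix.

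1. The smallest real part $\lambda(M)$ of its eigenvalues is an eigenvalue. If $M$ is irreducible, this eigenvalue is simple and has positive left and right eigenvectors, and every other eigenvalue has larger real part.
2. $M\widehat C$ is a nonsingular $M$-matrix for every $c>0$.
3. There is a positive diagonal $G$ with $GM+M^TG>0$.

The next lemma is a standard consequence of the center-stable manifold theorem.

**Lemma 2 ([16]).** If the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part, then the initial states whose solutions converge to that equilibrium form a null set.

**Lemma 3 (Area formula, [17]).** Let $\Phi$ be a $C^1$ map from an open subset of $\mathbf R^k$ to $\mathbf R^k$, injective on a Borel set $\mathcal S$. Then $\int_{\mathcal S}(g\circ\Phi)|\det D\Phi|=\int_{\Phi(\mathcal S)}g$ for every Borel function $g\ge0$.

## 3. Accuracy of the Adaptive Protocols on Leader-Follower Graphs

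### 3.1 Problem Formulation and Motivation

Consider a leader, indexed by $0$ and with $u_0=0$, and $N$ followers:
$$\dot x_i=Ax_i+B(u_i+\omega_i),\qquad i=0,\dots,N.\tag{1}$$
The pair $(A,B)$ is stabilizable.

*Assumption 1:* The disturbances are measurable and satisfy $\|\omega_i\|\le\upsilon_i$.

*Assumption 2:* The leader has no incoming edge, and every follower can be reached from it by a directed path.

Let $\mathcal L_1$ be the grounded Laplacian, obtained from $\mathcal L$ by deleting the leader's row and column. Under Assumption 2 it is a nonsingular $M$-matrix. Put $\lambda=\lambda(\mathcal L_1)$ and $\upsilon^2=\sum_{i=1}^N(\upsilon_i+\upsilon_0)^2$.

Let $Q$ be the unique positive definite solution of
$$A^TQ+QA+I-QBB^TQ=0,\tag{2}$$
and set $K=-B^TQ$, $\Gamma=QBB^TQ$ and $\tau=1/\lambda_{\max}(Q)$. With $\xi_i=\sum_ja_{ij}(x_i-x_j)$ and $s_i=\xi_i^TQ\xi_i$, we study the protocols
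$$u_i=d(c_i,s_i)K\xi_i,\qquad \dot c_i=-\varphi_i(c_i-1)^m+\xi_i^T\Gamma\xi_i,\qquad c_i(0)\ge1.\tag{3}$$
Here $\varphi_i>0$, $m\in\{1,2\}$, and either $d(c,s)=c(1+s)^3$ or $d(c,s)=c+s$. The first function with $m=1$ gives the protocol of [5]. The second with $m=2$ gives that of [7]. We fix any one of the four combinations.

The gains satisfy $c_i(t)\ge1$. Write $d_i=d(c_i,s_i)$, $\widehat D=\mathrm{diag}(d_i)$ and $\tilde\omega_i=\omega_i-\omega_0$. The consensus error $\xi=[\xi_1^T,\dots,\xi_N^T]^T$ obeys
$$\dot\xi=[I\otimes A+\mathcal L_1\widehat D\otimes BK]\xi+(\mathcal L_1\otimes B)\tilde\omega.\tag{4}$$
Let $\varphi=\min_i\varphi_i$. We call the rates *$R$-comparable* if $\max_i\varphi_i\le R\varphi$. Equal rates correspond to $R=1$.

Theorem 1 of [5] asserts that, for $\varphi<\tau$, the error converges to a set on which
$$\|\xi\|^2\le\frac{C_{\mathcal G}\left(\sum_i\varphi_i+\upsilon^2\right)}{(\tau-\varphi)\lambda_{\min}(Q)},\tag{5}$$
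where $C_{\mathcal G}$ depends only on the graph. Its proof argues that a Lyapunov function decreases whenever $\xi$ is outside that set. However, the function also depends on the gains. It can increase while $\xi$ is inside the set, so repeated excursions are not excluded.

We first record what the Lyapunov functions of [4], [5], [7] do give. For $G=\mathrm{diag}(q_i)>0$, let
$$V=\sum_iq_i\int_0^{s_i}d(c_i,s)\,ds,\qquad\text{so that}\qquad\sum_iq_is_i\le V\le\tau^{-1}\sum_iq_id_i\|\xi_i\|^2.\tag{6}$$
Let $P_i=\int_0^{s_i}\partial_cd(c_i,s)\,ds$. Then
$$0\le P_i\le\min\{d_i^{4/3},(d_i^2-1)/2\}.\tag{7}$$
For the first gain function this follows from $P_i\le s_i(1+s_i)^3$ and $3s_i\le d_i-1$. For the second it follows from $P_i=s_i\le d_i-1$.

Put $y_i=B^TQ\xi_i$, and let $z$ stack the vectors $d_iy_i$. By (2), (4) and $\dot c_i\le\|y_i\|^2$,
$$\begin{aligned}\dot V\le{}&\sum_iq_i\left[-d_i\|\xi_i\|^2+(d_i+P_i)\|y_i\|^2\right]\\&-z^T[(G\mathcal L_1+\mathcal L_1^TG)\otimes I]z+2z^T(G\mathcal L_1\otimes I)\tilde\omega.\end{aligned}\tag{8}$$

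**Lemma 4.** Let Assumption 2 hold, let all $\omega_i=0$, and fix $R\ge1$. There are constants $\bar c>1$ and $C_0$, independent of $(A,B)$, with the following properties for $R$-comparable rates. Every solution is bounded and satisfies
$$\limsup_{t\to\infty}\frac1t\int_0^t\|\xi\|^2\le C_0\varphi.$$
If $\varphi\le\tau$, then also $c_i(t)\le\bar c$ and $s_i(t)\le\bar c$ for all $i$ and all large $t$.

*Proof.* Choose $G$ with $G\mathcal L_1+\mathcal L_1^TG\ge I$. Choose $\alpha\ge1$ with $q_i(d+d^{4/3})+d-d^2\le\alpha$ for all $i$ and all $d\ge1$. Choose $\beta>0$ with $-(c-\alpha)(c-1)^m\le\beta-\frac12(c-\alpha)^2$ for all $c\ge1$.

Let $U=V+\frac12\sum_i(c_i-\alpha)^2$. Since $c_i\le d_i$, (7) and (8) give
$$\dot U\le-\sum_iq_id_i\|\xi_i\|^2-\frac\varphi2\sum_i(c_i-\alpha)^2+NR\beta\varphi.$$
Integration gives the mean-square bound. By (6), $\dot U\le-\min\{\tau,\varphi\}U+NR\beta\varphi$. Hence solutions are bounded, and $\limsup U\le NR\beta$ when $\varphi\le\tau$. ∎

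Thus the mean-square error vanishes with the leakage, whereas the peak bound in Lemma 4 does not. The rest of this section decides when the peak bound can be improved.

### 3.2 Graphs with $\lambda\ge1/2$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\lambda\ge1/2$. For every stabilizable $(A,B)$ there are $G$ and $C$, independent of the rates and of the disturbance bounds, such that every solution satisfies
$$\|\xi(t)\|^2\le C\left(e^{-\tau t/2}V(0)+\upsilon^2\right).$$
In particular, consensus is reached exponentially when there is no disturbance.

*Proof.* Take $\eta\in(0,1/8]$ with $4\eta\|\Gamma\|\le1/2$. The matrix $\mathcal L_1-\frac{1-\eta}2I$ is a nonsingular $M$-matrix. Lemma 1 therefore gives $G$ with $G\mathcal L_1+\mathcal L_1^TG\ge(1-\eta)G$.

The last term of (8) is at most $\eta\sum_iq_id_i^2\|y_i\|^2+C_1\upsilon^2$ for some constant $C_1$. By (7), the total coefficient of $q_i\|y_i\|^2$ is then at most
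$$d_i+\frac{d_i^2-1}2-(1-2\eta)d_i^2=-\frac{(d_i-1)^2}2+2\eta d_i^2\le4\eta,$$
where we used $d_i^2\le2(d_i-1)^2+2$. Since $4\eta\|y_i\|^2\le\frac12d_i\|\xi_i\|^2$, we obtain $\dot V\le-\frac\tau2V+C_1\upsilon^2$. The claim follows from (6). ∎

*Remark 1.* The number $1/2$ is the gain margin of the Riccati design, and its sufficiency for a constant common gain is well known [2]. Theorem 1 extends this to the unequal, time-varying gains of (3). Our main result is the converse.

### 3.3 A Criterion for Persistent Bursts

Consider the system
$$\dot\xi=M(c)\xi+F(\xi,c),\qquad\dot c_i=-\varphi_i(c_i-1)^m+\xi^T\Gamma_i\xi,\qquad c(0)\ge\mathbf 1.\tag{9}$$
Here $\Gamma_i\ge0$, the maps $M$ and $F$ are polynomial, and every term of $F$ has degree at least three in $\xi$. Let $F_3$ be the part of degree exactly three.

Fix $R\ge1$ and a box $\mathcal B=[1,\bar c]^N$. Let $\nu$ be a continuous function on $(0,\infty)^N$ that is nondecreasing in each variable, and let $\kappa>\nu(\mathbf 1)$. Define
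$$\mathcal Z_\delta=\{c\in\mathcal B:\nu(c)\le\kappa+\delta\},\qquad\Sigma=\{c\in\mathcal B:\nu(c)=\kappa\}.$$
We impose four conditions.

**(C1)** For $R$-comparable rates with $\varphi$ small enough, every solution has $c(t)\in\mathcal B$ for all large $t$.

**(C2)** $M(c)$ is Hurwitz on $\mathcal B\setminus\mathcal Z_0$. For $c\in\mathcal Z_0$ it has exactly one eigenvalue $\mu(c)$ in the closed right half-plane, counted with multiplicity, and $\mu(c)=0$ exactly on $\Sigma$.

The eigenvalue $\mu$ is real and simple, so it continues smoothly to a neighborhood of $\mathcal Z_0$. Let $v,w$ be smooth right and left eigenvectors with $w^Tv=1$, and put
$$g_i=v^T\Gamma_iv,\qquad\varpi=\sum_ig_i\partial_i\nu,\qquad\chi=2w^TF_3(v,c)+\sum_i\left(\partial_ig_i-2g_iw^T\partial_iv\right).\tag{10}$$
Rescaling $v$ by a nonvanishing function multiplies both $\varpi$ and $\chi$ by its square. The next two conditions are therefore independent of the normalization.

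**(C3)** The function $\nu$ is smooth near $\mathcal Z_0$, and $\varpi>0$ on $\mathcal Z_0$.

**(C4)** There is $\psi_0>0$ such that, on $\Sigma$,
$$\chi>\psi_0\varpi,\qquad\psi_0\sum_i(c_i-1)^m\partial_i\nu>mR\sum_i(c_i-1)^{m-1}.$$

**Theorem 2.** Under (C1)–(C4) there is $\epsilon_0>0$ such that, for every choice of $R$-comparable rates, the initial states of (9) with $\limsup_{t\to\infty}\|\xi(t)\|<\epsilon_0$ form a null set.

*Proof.* Since $\mu(\mathbf 1)>0$, Lemma 2 allows us to discard all solutions that converge to $(0,\mathbf 1)$.

*Step 1: Choice of constants.* We use the following fact twice. If $f$ and $g\ge0$ are continuous on a compact set and $f>0$ wherever $g=0$, then $f+kg>0$ for large $k$.

By (C3) and (C4), there is $k_1$ such that $\psi(s)=\psi_0-k_1(\kappa-s)$ satisfies $\chi>\psi(\nu)\varpi$ on $\mathcal Z_0$. A second application, with $g=\mu$ on $\mathcal Z_0\times[1,R]^N$, gives a constant $k_2>0$ for the second inequality below. By compactness there are $a_0,\delta>0$ such that
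$$\begin{gathered}\chi-\psi(\nu)\varpi\ge a_0,\\ \sum_i\vartheta_i\left[\psi(\nu)(c_i-1)^m\partial_i\nu-m(c_i-1)^{m-1}\right]+k_2\mu\ge a_0\end{gathered}\tag{11}$$
for all $c\in\mathcal Z_\delta$ and $\vartheta\in[1,R]^N$.

The set $\mathcal Z_0$ is star-shaped about $\mathbf 1$, so it has arbitrarily small contractible open neighborhoods. On such a neighborhood there is a smooth invertible matrix $T(c)=[v,E]$ with $T^{-1}MT=\mathrm{diag}(\mu,\Lambda)$ and $\Lambda$ Hurwitz. Replacing $E$ by $ES^{-1/2}$, where $S\Lambda+\Lambda^TS=-I$, makes $\Lambda+\Lambda^T$ negative definite. After decreasing $\delta$, we have $\gamma>0$ with
$$\Lambda+\Lambda^T\le-4\gamma I,\qquad\mu\ge-\gamma\qquad\text{on }\mathcal Z_\delta.\tag{12}$$

Let $\epsilon>0$ be small. Constants implied by $O(\cdot)$ below are independent of $\epsilon$ and of the rates. Take $\epsilon_0\le\epsilon$ with $\|T^{-1}\|\epsilon_0\le\epsilon$ on $\mathcal Z_\delta$. In Steps 2–6 we assume $\varphi\le\epsilon^2$.

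*Step 2: The gains enter $\mathcal Z_\delta$.* Consider a solution with $\limsup\|\xi\|<\epsilon_0$. By (C1), after some time we have $\|\xi\|\le\epsilon_0$, $c\in\mathcal B$ and $\dot c=O(\epsilon^2)$.

On the compact set $\mathcal U=\{c\in\mathcal B:\nu\ge\kappa+\delta/2\}$, let $S_1(c)>0$ solve $S_1M+M^TS_1=-2I$. For small $\epsilon$, we have $\frac d{dt}(\xi^TS_1\xi)\le-\|\xi\|^2$ while $c\in\mathcal U$. Hence $\int\|\xi\|^2=O(\epsilon^2)$ over any interval spent in $\mathcal U$.

If $c$ stayed in $\mathcal U$ forever, this would force $c\to\mathbf 1\notin\mathcal U$. So $c$ leaves $\mathcal U$. Any later stay begins at a time $t_0$ with $\nu(c(t_0))=\kappa+\delta/2$, and during that stay $c(t)\le c(t_0)+O(\epsilon^2)\mathbf 1$. Monotonicity of $\nu$ and its uniform continuity on compact sets give $\nu(c(t))\le\kappa+\delta$. Thus $c(t)\in\mathcal Z_\delta$ for all large $t$.

*Step 3: The error aligns with $v$.* Write $\xi=rv+Eh$, so that $\|(r,h)\|\le\epsilon$. Then
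$$\frac d{dt}\begin{bmatrix}r\\h\end{bmatrix}=\begin{bmatrix}\mu r\\\Lambda h\end{bmatrix}+T^{-1}F-\sum_i\dot c_i\,T^{-1}(\partial_iT)\begin{bmatrix}r\\h\end{bmatrix}.\tag{13}$$
The last two terms are $O(\epsilon^2)\|(r,h)\|$. If $\|h\|\ge\epsilon|r|$ for all large $t$, they are $O(\epsilon)\|h\|$. By (12), $\xi$ then decays exponentially and $c\to\mathbf 1$, a case already discarded.

Otherwise $\|h\|<\epsilon|r|$ at arbitrarily late times. Suppose $r>0$ at such a time. The case $r<0$ is identical with $v$ replaced by $-v$. In the coordinates $\ell=\ln r$ and $\theta=h/r$, the system becomes
$$\begin{aligned}\dot\ell&=\mu+r^2f_0+\textstyle\sum_i\varphi_if_i,\\\dot\theta&=(\Lambda-\mu I)\theta+r^2\tilde f_0+\textstyle\sum_i\varphi_i\tilde f_i,\\\dot c_i&=-\varphi_i(c_i-1)^m+r^2\tilde g_i(\theta,c).\end{aligned}\tag{14}$$
The functions $f_j,\tilde f_j,\tilde g_i$ do not depend on the rates and are smooth in $(r,\theta,c)$, including at $r=0$. The first row of $T^{-1}$ is $w^T$, so
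$$\tilde g_i(0,c)=g_i,\qquad f_0(0,0,c)=w^TF_3(v,c)-\sum_ig_iw^T\partial_iv.\tag{15}$$

When $\|\theta\|=\epsilon$, (12) gives $\frac d{dt}\|\theta\|\le-\gamma\epsilon+O(\epsilon^2)<0$. Also $\dot\ell$ is bounded, so $r$ cannot reach zero. The solution therefore remains in
$$\Omega=\{\ell\le\ln\epsilon,\ \|\theta\|\le\epsilon,\ c\in\mathcal Z_\delta\}.$$
The flow maps at integer times are diffeomorphisms between open sets. It thus suffices to prove that the states whose forward solutions stay in $\Omega$ form a null set.

*Step 4: An invariant cone.* Put $X=(\eta\ell,c)\in\mathbf R^{N+1}$. Here $\eta>0$ is fixed so that $\eta\mu$ has Lipschitz constant at most $\gamma/2$ near $\mathcal Z_\delta$. On $\Omega$, the terms of (14) that contain $r^2$ or $\varphi_i$ have Lipschitz constants $O(\epsilon^2)$. The difference of two solutions in $\Omega$ therefore satisfies
$$\begin{aligned}\|\Delta\dot X\|&\le\tfrac\gamma2\|\Delta X\|+O(\epsilon^2)(\|\Delta X\|+\|\Delta\theta\|),\\\Delta\theta^T\Delta\dot\theta&\le-\gamma\|\Delta\theta\|^2+O(\epsilon)\|\Delta\theta\|(\|\Delta X\|+\|\Delta\theta\|).\end{aligned}$$
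Whenever $\|\Delta\theta\|^2=\epsilon\|\Delta X\|^2>0$, it follows that
$$\frac12\frac d{dt}\left(\|\Delta\theta\|^2-\epsilon\|\Delta X\|^2\right)\le\left(-\frac\gamma2+O(\sqrt\epsilon)\right)\|\Delta\theta\|^2<0.$$
Distinct solutions never meet, so the inequality $\|\Delta\theta\|<\sqrt\epsilon\|\Delta X\|$ is preserved. The same estimates hold for the variational equation along a solution in $\Omega$.

Fix $\theta(0)$, and let $\mathcal S$ be the closed set of values $X(0)$ whose solutions stay in $\Omega$. The cone property has two consequences for each $t\ge0$:

- The map $X(0)\mapsto X(t)$, which is smooth near $\mathcal S$, is injective on $\mathcal S$.
- On $\mathcal S$, the matrix $Z=\partial X(t)/\partial X(0)$ is invertible, and $\partial\theta(t)/\partial X(0)=\Theta Z$ with $\|\Theta\|\le\sqrt\epsilon$.

*Step 5: Volume grows.* We have $\dot Z=(\partial_X\dot X+(\partial_\theta\dot X)\Theta)Z$, and $\partial_\theta\dot X=O(r^2+\varphi)$. Since $\partial_\ell=r\partial_r$, Liouville's formula with (10), (14) and (15) gives
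$$\frac d{dt}\ln\det Z=r^2\chi-m\sum_i\varphi_i(c_i-1)^{m-1}+O\big(\sqrt\epsilon(r^2+\varphi)\big).$$
Let $\Psi$ be a primitive of $\psi$. From (14),
$$\frac d{dt}\Psi(\nu(c))=\psi(\nu)\Big[r^2\varpi-\sum_i\varphi_i(c_i-1)^m\partial_i\nu\Big]+O(\epsilon r^2),\qquad\dot\ell=\mu+O(\epsilon^2).$$
Combining these identities and applying (11) with $\vartheta_i=\varphi_i/\varphi$, we obtain
$$\frac d{dt}\left[\ln\det Z-\Psi(\nu(c))+k_2\varphi\ell\right]\ge\left(a_0-O(\sqrt\epsilon)\right)(r^2+\varphi)\ge\frac{a_0\varphi}2.$$
On $\Omega$, $\Psi(\nu(c))$ is bounded and $\ell\le0$. Hence, at each point of $\mathcal S$, $\det Z(t)$ is at least a positive constant times $e^{a_0\varphi t/2}$.

*Step 6: The available volume is finite.* By injectivity and Lemma 3,
$$\int_{\mathcal S}\frac{\det Z(t)}{1+\ell(t)^2}\,dX(0)\le\int_{\mathbf R\times\mathcal B}\frac{dX}{1+\ell^2}<\infty\qquad\text{for all }t.$$
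Since $|\ell(t)|$ grows at most linearly, the integrand on the left tends to infinity at every point of $\mathcal S$. Fatou's lemma shows that $\mathcal S$ is null. Fubini's theorem in $\theta(0)$ completes the case $\varphi\le\epsilon^2$.

*Step 7: Larger rates.* Keep $\epsilon$ fixed and let $\varphi>\epsilon^2$. The matrix $M(\mathbf 1)$ has no eigenvalue on the imaginary axis. Solving a Lyapunov equation on its stable and unstable subspaces gives a symmetric $J$ with $JM(\mathbf 1)+M(\mathbf 1)^TJ\le-2I$.

If $\limsup\|\xi\|<\epsilon_0$, then $\limsup(c_i-1)^m=O(\epsilon_0^2/\epsilon^2)$. After decreasing $\epsilon_0$, independently of the rates, we get $\frac d{dt}(\xi^TJ\xi)\le-\|\xi\|^2$ for all large $t$. As $\xi$ is bounded, it is square integrable. As $\dot\xi$ is bounded, $\xi\to0$ and then $c\to\mathbf 1$. These solutions were discarded at the outset. ∎

*Remark 2.* Invariant cones are a standard tool of invariant manifold theory [16], and the use of volume growth to prove almost-everywhere statements is in the spirit of [18]. The specific point here is that the growth rate in Step 5 vanishes with $\varphi$, while the region $\Omega$ in which growth occurs does not shrink.

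### 3.4 Graphs with $\lambda<1/2$

**Theorem 3.** Let Assumption 2 hold and let $\lambda<1/2$. For every $R\ge1$ and $H>0$ there is a controllable pair $A\in\mathbf R^{2\times2}$, $B\in\mathbf R^{2\times1}$ with the following property. With all $\omega_i=0$, and for every choice of $R$-comparable rates,
$$\limsup_{t\to\infty}\|\xi(t)\|\ge H$$
for almost every $(x(0),c(0))$ with $c(0)\ge\mathbf 1$.

*Proof.* The map $x(0)\mapsto\xi(0)$ is linear and onto, so we may work with $(\xi,c)$.

*Step 1: The graph.* The strongly connected components of the follower graph put $\mathcal L_1$ in block triangular form with irreducible diagonal blocks. Choose a component $\mathcal J$ whose block has the eigenvalue $\lambda$ and which cannot be reached from any other such component.

The followers that have a path to $\mathcal J$, including those in $\mathcal J$, form a closed subsystem of (3)–(4). With the leader they satisfy Assumption 2. By Fubini's theorem it suffices to treat this subsystem, so we assume that it is the whole network. Let $\mathcal B=[1,\bar c]^N$ come from Lemma 4. Then (C1) holds for every agent model.

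Let $\nu(c)$ be the eigenvalue of smallest real part of the $\mathcal J$-block of $\mathcal L_1\widehat C$. We claim two properties.

**(G1)** The function $\nu$ is continuous and nondecreasing, and $\nu(\mathbf 1)=\lambda$. There is $\lambda_+\in(\lambda,1/2]$ such that, for $c\in\mathcal B$, all other eigenvalues of $\mathcal L_1\widehat C$, counted with multiplicity, have real part at least $\lambda_+$.

**(G2)** Let $c\in\mathcal B$ and $\nu(c)<\lambda_+$, so that $\nu$ is simple and smooth near $c$. Its eigenvector $\hat v$ satisfies $\sum_i\hat v_i^2\partial_i\nu>0$. If also $\nu(c)>\lambda$, then $\sum_i(c_i-1)^m\partial_i\nu>0$.

Indeed, a simple eigenvalue with eigenvectors normalized by $\hat w^T\hat v=1$ has derivative
$$\partial_i\nu=\nu\,\hat w_i\hat v_i/c_i.\tag{16}$$
Applied within each irreducible block, this shows that the block's smallest eigenvalue has a positive derivative in each of its own gains. By Lemma 1 and the choice of $\mathcal J$, all roots of $\det(sI-\mathcal L_1\widehat C)/(s-\nu(c))$ have real part greater than $\lambda$ when $c\ge\mathbf 1$. Compactness of $\mathcal B$ gives (G1).

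The eigenvector $\hat v$ is positive on $\mathcal J$ and zero elsewhere. Moreover, $\nu(c)>\lambda$ requires $c_i>1$ for some $i\in\mathcal J$. This gives (G2). The remaining steps use only (C1), (G1) and (G2).

*Step 2: The agents.* Fix $\kappa\in(\lambda,\lambda_+)$ and put $b=\lambda_+-\kappa$. For $p\in(0,b)$, to be chosen later, let
$$A_0=\begin{bmatrix}0&1\\b\kappa&\kappa-p\end{bmatrix},\quad B_0=\begin{bmatrix}0\\1\end{bmatrix},\quad Q_0=\begin{bmatrix}b(1-2\kappa+p)&b\\b&1\end{bmatrix}.$$
Direct multiplication gives
$$W:=Q_0B_0B_0^TQ_0-A_0^TQ_0-Q_0A_0=\mathrm{diag}\big(b^2(1-2\kappa),\,1-2\kappa-2b+2p\big).$$
Since $\kappa+b\le1/2$, both $W$ and $Q_0$ are positive definite. Hence
$$A=W^{1/2}A_0W^{-1/2},\qquad B=W^{1/2}B_0,\qquad Q=W^{-1/2}Q_0W^{-1/2}\tag{17}$$
satisfy (2), and $(A,B)$ is controllable.

In the coordinates $W^{-1/2}\xi_i$, again denoted by $\xi_i$, the closed loop has the form (9) with
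$$\begin{gathered}M(c)=I\otimes A_0-\mathcal L_1\widehat C\otimes B_0[b\ \ 1],\qquad\xi^T\Gamma_i\xi=([b\ \ 1]\xi_i)^2,\\F_3(\xi,c)=\sum_i\partial_sd(c_i,0)\,(\xi_i^TQ_0\xi_i)\,(\partial_iM)\xi.\end{gathered}$$

*Step 3: Conditions (C2) and (C3).* The eigenvalues of $M(c)$ are the roots of
$$s(s+p)+(\nu'-\kappa)(s+b)=0,\tag{18}$$
as $\nu'$ ranges over the eigenvalues of $\mathcal L_1\widehat C$. A root with $\mathrm{Re}\,s\ge0$ forces
$$\mathrm{Re}\,\nu'-\kappa=-\mathrm{Re}\,s+(b-p)\,\mathrm{Re}\frac s{s+b}<b.$$
By (G1), only $\nu'=\nu(c)$ can produce such a root. For this value, both roots are stable if $\nu>\kappa$, they equal $0$ and $-p$ if $\nu=\kappa$, and they have opposite signs if $\nu<\kappa$. This proves (C2).

Take $v=\hat v\otimes e$ and $w=\hat w\otimes e_*$. Here $e=[1\ \ \mu]^T/(b+\mu)$, and $e_*$ is the left eigenvector of $A_0-\nu B_0[b\ \ 1]$ for $\mu$ with $e_*^Te=1$. Then $g_i=\hat v_i^2$, so (G2) gives (C3).

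*Step 4: Condition (C4).* On $\Sigma$ we have $\mu=0$, $e=[1/b\ \ 0]^T$ and $e_*=[b\ \ b/p]^T$. Differentiating (18) and $e$ gives
$$\partial_i\mu=-\frac bp\,\partial_i\nu,\qquad e_*^T\frac{de}{d\mu}=\frac1p-\frac1b.$$
Consequently,
$$w^T\partial_iv=\hat w^T\partial_i\hat v-\frac{b-p}{p^2}\,\partial_i\nu.$$
Also $w^T(\partial_iM)v=\partial_i\mu$ and $e^TQ_0e=(1-2\kappa+p)/b$. Substitution in (10) yields
$$\chi=\frac{2(b-p)}{p^2}\varpi-\frac{2(1-2\kappa+p)}p\sum_i\partial_sd(c_i,0)\,\hat v_i^2\partial_i\nu+\chi_0,$$
where $\chi_0=\sum_i\left(\partial_i(\hat v_i^2)-2\hat v_i^2\hat w^T\partial_i\hat v\right)$. Since $\partial_sd(c_i,0)\le3c_i$, we have on $\Sigma$
$$\frac\chi\varpi\ge\frac{2(b-p)}{p^2}-\frac{6(1-2\kappa+p)}p\max_ic_i+\frac{\chi_0}\varpi.\tag{19}$$

The compact set $\Sigma$ and the functions $\nu,\varpi,\chi_0$ do not depend on $p$. By (G2), we can first choose $\psi_0$ so that the second inequality of (C4) holds. By (19), the first inequality then holds for all small $p$. Theorem 2 now proves the claim with some $H_0>0$ in place of $H$.

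*Step 5: Scaling.* Replacing $(A,B)$ by $(\varrho A,\varrho B)$ replaces $Q$ by $Q/\varrho$ and leaves $K$ and $\Gamma$ unchanged. The map
$$(\xi(t),c(t))\mapsto(\sqrt\varrho\,\xi(\varrho t),\,c(\varrho t))$$
is a bijection from the old solutions with rates $\varphi_i$ to the new solutions with rates $\varrho\varphi_i$. Any $\varrho\ge(H/H_0)^2$ therefore gives the required pair. ∎

*Remark 3.* Zero disturbances satisfy Assumption 1 with arbitrarily small $\upsilon_i$. Theorem 3 thus disproves (5), and any other bound that tends to zero with the rates and the disturbance bounds.

It also disproves the residual set (27) in the arXiv version of [7]. For large $\varrho$ we have $\tau>2$, and then $P=Q^{-1}$ satisfies the design inequality $AP+PA^T+2P-2BB^T<0$ of that paper. With no disturbance, and with its free parameter $\delta$ and all rates equal to $\varphi$, that set has radius $O(\sqrt\varphi)$. The ultimate boundedness statements of [5], [7] are unaffected.

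*Remark 4.* For the agents of Theorem 3, the peak bound of Lemma 4 has the correct order in $\varphi$. As $\varphi\to0$, the ultimate error of almost every solution stays between two positive constants. By the mean-square bound, the long-run fraction of time with $\|\xi\|\ge H/2$ is $O(\varphi)$. Small leakage therefore reduces the time spent in bursts, but cannot remove their amplitude floor.

*Remark 5.* The agents (17) are open-loop unstable and depend on the graph and on $R$. Theorem 3 does not say that every agent model has a floor. It also concerns tuning of the rates alone. Multiplying both $\Gamma$ and the argument $s_i$ in (3) by a factor $k$ divides the disturbance-free error by $\sqrt k$, after rescaling the initial state. Faster adaptation thus lowers the floor, although a positive floor remains for each fixed $k$.

## 4. Accuracy of the Adaptive Protocols on Undirected Graphs without a Leader

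Now let agents $1,\dots,N$ all use (3) on a connected undirected graph, with Laplacian eigenvalues $0<\lambda_2\le\dots\le\lambda_N$. The error obeys (4) with $\mathcal L$ and $\omega$ in place of $\mathcal L_1$ and $\tilde\omega$. It evolves in the subspace $\sum_i\xi_i=0$. In this section $\upsilon^2=\sum_i\upsilon_i^2$, and $\mathcal L^+$ is the pseudoinverse of $\mathcal L$.

**Theorem 4.**

1. If $\lambda_2\ge1/2$ and Assumption 1 holds, the conclusion of Theorem 1 holds with $V=\xi^T(\mathcal L^+\otimes Q)\xi$.
2. If $\lambda_2<1/2$ and $\lambda_2$ is simple, the conclusion of Theorem 3 holds.

*Proof.* For part 1, (2) and $\mathcal L^+\le2I$ give
$$\begin{aligned}\dot V&=\xi^T[\mathcal L^+\otimes(\Gamma-I)]\xi-2\sum_id_i\|y_i\|^2+2\xi^T(I\otimes QB)\omega\\&\le-\xi^T(\mathcal L^+\otimes I)\xi+2\xi^T(I\otimes QB)\omega\le-\frac\tau2V+C_1\upsilon^2.\end{aligned}$$
The last step and the conclusion follow because $\mathcal L^+$ is positive definite on $\mathbf 1^\perp$.

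For part 2, it suffices to verify Lemma 4, (G1) and (G2) on $\mathbf 1^\perp$, with $\lambda=\lambda_2$. Steps 2–5 of the proof of Theorem 3 then apply on the error subspace.

For Lemma 4 we use a variant of [5, Lemma 2]. Since $\sum_iy_i=0$, each input coordinate of $z$ is a vector $u\in\mathbf R^N$ with a nonnegative entry and a nonpositive entry. Write $u=\bar u\mathbf 1+\tilde u$ with $\tilde u\perp\mathbf 1$. Then $|\bar u|\le\|\tilde u\|$, so
$$\|u\|^2\le(N+1)\|\tilde u\|^2\le(N+1)\,u^T\mathcal Lu/\lambda_2.$$
Thus $G=\frac{N+1}{2\lambda_2}I$ gives $z^T[(G\mathcal L+\mathcal LG)\otimes I]z\ge\|z\|^2$, which is all that the proof of Lemma 4 requires.

On $\mathbf 1^\perp$, the matrix $\mathcal L\widehat C$ is similar to $\mathcal L^{1/2}\widehat C\mathcal L^{1/2}$. Its ordered eigenvalues are therefore real and nondecreasing in $c$. Let $\nu(c)$ be the smallest. Then (G1) holds with $\lambda_+=\min\{\lambda_3,1/2\}$.

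Where $\nu<\lambda_+$, normalize $\hat v^T\widehat C\hat v=1$. Then $\hat w=\widehat C\hat v$, and (16) gives $\partial_i\nu=\nu\hat v_i^2$. Hence $\sum_i\hat v_i^2\partial_i\nu>0$. If $\sum_i(c_i-1)^m\partial_i\nu=0$, then $\widehat C\hat v=\hat v$, so $\nu$ is an eigenvalue of $\mathcal L$. This is impossible when $\lambda_2<\nu<\lambda_3$, which proves (G2). ∎

*Remark 6.* Connected undirected graphs are strongly connected, and every path with at least five vertices satisfies the hypothesis of part 2. The residual set in Theorem 2 of [5] therefore also fails to be attractive in general.

## 5. Illustrative Example

Take the protocol of [5] with two followers and the edges $0\to1$ and $1\leftrightarrow2$. Then
$$\mathcal L_1=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad\lambda=\frac{3-\sqrt5}2\approx0.382.$$
For $c\ge\mathbf 1$, the second eigenvalue $\nu'$ of $\mathcal L_1\widehat C$ exceeds $2.6$, so we may take $\lambda_+=1/2$. The choices $\kappa=0.42$, $b=0.08$, $p=0.02$ and $\varrho=100$ give
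$$A=\begin{bmatrix}0&16\\21&40\end{bmatrix},\quad B=\begin{bmatrix}0\\20\end{bmatrix},\quad Q=\frac1{64}\begin{bmatrix}9&8\\8&16\end{bmatrix},\quad K=-\begin{bmatrix}2.5&5\end{bmatrix}.$$

We verify (C4) for $R=2$. With $\tilde c_i=c_i-1$, the characteristic equation on $\Sigma$ reads
$$0.16\,\tilde c_1+0.58\,\tilde c_2+\tilde c_1\tilde c_2=0.0836.$$
Hence $c_i\le1.53$ and $2\tilde c_1+\tilde c_2\le1.045$ on $\Sigma$. Differentiating $\nu^2-(2c_1+c_2)\nu+c_1c_2=0$ gives
$$\sum_i\tilde c_i\partial_i\nu=\frac{0.0836+\tilde c_1\tilde c_2}{2.16+2\tilde c_1+\tilde c_2}>0.026.$$

Let $\hat v,\check v$ be $\widehat C$-orthonormal eigenvectors for $\nu,\nu'$. Differentiating the eigenvector equation gives $\check v^T\widehat C\partial_i\hat v=-\nu'\hat v_i\check v_i/(\nu'-\nu)$. Therefore
$$\chi_0=-\frac{2\nu'}{\nu'-\nu}\sum_i\hat v_i^2\check v_i^2\ge-2.4\|\hat v\|^2,\qquad\varpi=\kappa\sum_i\hat v_i^4\ge0.21\|\hat v\|^4.$$
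Since $\|\hat v\|^2\ge1/1.53$, we get $\chi_0/\varpi>-18$. Then (19) gives $\chi/\varpi>300-83-18=199$. Condition (C4) holds with $\psi_0=190$, because $190\times0.026>4=RN$.

This network thus has a single positive floor, valid from almost every initial condition for each pair of rates with $1/2\le\varphi_1/\varphi_2\le2$. The proof does not provide a useful numerical value for that floor.

## 6. Conclusion

On a directed leader-follower graph, small comparable leakage rates guarantee a small disturbance-free consensus error for all stabilizable agents if and only if $\lambda\ge1/2$. At or above this threshold, consensus is exact for every leakage. Below it, suitable second-order agents burst from almost every initial condition, with an amplitude that no choice of comparable rates can make small. The same holds on connected undirected graphs with a simple second Laplacian eigenvalue. Our lower bounds do not cover rates with unbounded ratios, general directed graphs without a leader, or a repeated second eigenvalue, and these cases remain open.
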